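\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Eve}{\mathscr{A}_{\mathrm E}}
\newcommand{\Bobg}{\mathscr{A}_{\mathrm B}^{(\mathrm g)}}
\newcommand{\Bobl}{\mathscr{A}_{\mathrm B}^{(\mathrm l)}}
\newcommand{\Vg}{V^{(\mathrm g)}}
\newcommand{\Vl}{V^{(\mathrm l)}}
\newcommand{\br}{\bar\rho}
\newcommand{\Hr}{H_{\tilde\rho}}

\begin{document}

\title{The Leading Constant of Eve's Guessing Ambiguity\\ in Distributed Storage with Spare Capacity}
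\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A password is stored as two hints. Bob reads both, and the $\rho$-th moment of the number of his guesses must not exceed $b$. Eve is shown the hint with which she finds the password sooner. Bracher, Hof, and Lapidoth determined the largest guessing moment that can be forced on Eve up to polylogarithmic factors. For hints of equal size and every password distribution, we determine it up to a factor $1+o(1)$ as it grows, provided that the number of spare storage bits, or a feasible $b$, also grows. It is $2^{-\rho}$ times the value of an explicit linear program. With spare storage, the result extends to threshold systems with more disks. For hints of unequal sizes we find the leading constant for fixed $b>1$ and a class of sources that includes stationary ergodic sources at noncritical rates. In several of these cases we also find the constant when Bob must form a list, and it can be smaller by a factor $1+\rho$.
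\end{abstract}

\section{Introduction}

A password $X$ is to be kept on two disks. Alice, who knows $X$ and may toss coins, writes a hint $M_1$ on one disk and a hint $M_2$ on the other. The hints take $m_1$ and $m_2$ values. Bob reads both disks. Eve reads one, which is picked in her favor by a genie who knows $X$. Each then tries passwords until one works, and the ambiguity of each is the $\rho$-th moment of the number of trials. How large can Alice make Eve's ambiguity if Bob's may not exceed $b$?

This question is due to Bracher, Hof, and Lapidoth \cite{bhl14}, who built on the guessing problem of Arikan \cite{arikan}, the guessing wiretapper of Merhav and Arikan \cite{ma}, and the task-encoders of Bunte and Lapidoth \cite{bl}. Their bounds, and those in their longer paper \cite{bhl19}, match up to polylogarithmic factors in the number of passwords. For a password of length $n$ this settles the exponent and leaves a gap that is polynomial in $n$.

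Here we look for the ambiguity itself, including its leading constant. Take, for example, an IID password, $\rho=1$, $b=2$, and $m_1=m_2=m$. Let each hint have a rate below the Shannon entropy, and let the two together have a rate above the R\'enyi entropy of order $1/2$. The bounds of \cite{bhl14} place Eve's largest expected number of guesses between order $m/n$ and $2m$. We show that it is $(3/4+o(1))m$. If Bob must instead form a list of expected size at most $2$ that surely contains $X$, it is $(1/2+o(1))m$.

These values follow from our asymptotic results, whose guessing part rests on finite blocklength bounds that hold for every source. For hints of equal size the ratio of these bounds tends to one when the ambiguity and the spare storage grow. The optimum is then given by a linear program over the distributions that majorize the source. For unequal sizes we show that the bounds meet under a mild condition on the source, and that the relevant scale is $m_1m_2/(m_1+m_2)$. Section~\ref{sec:disc} lists the cases that remain open.

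The encoder of \cite{bhl14} spreads every password uniformly over the same number of hint pairs. Ours cuts each password's probability into unequal pieces, as dictated by the linear program. The main difficulty is to do so with few pieces, without violating Bob's constraint, and with an error that does not depend on the number of passwords.

Several ingredients have precedents. Khouzani and Malacaria \cite{km} found the least informative channel among those whose outputs each leave at most $k$ candidates. This corresponds to $b=1$ and a single observation with an unrestricted alphabet. Our rounding pours a sorted fractional assignment into unit slots, as do Shmoys and Tardos \cite{st}. We fill the array of hint pairs by successive edge colorings, as in Hilton's work on Latin squares \cite{hilton}. Eve's strategy is the independent assignment of jobs to machines that is familiar from scheduling \cite{skutella}. Finally, the factor $1/(1+\rho)$ in our list converse parallels the sharpenings of Arikan's upper bound in \cite{boztas,sv}.

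\section{Problem Statement}

Fix $\rho>0$, and put $p=1+\rho$, $\tilde\rho=1/p$, and $\br=\max\{1,\rho\}$. We write $\wedge$ for the minimum, and $\sim$ between two quantities whose ratio tends to one. Logarithms are to base $2$.

The password $X$ and the public side-information $Y$ have PMF $P$ on a finite set $\cX\times\cY$. An encoder is a conditional PMF of $(M_1,M_2)\in\{1,\dots,m_1\}\times\{1,\dots,m_2\}$ given $(X,Y)$. We label the hints so that $m_1\ge m_2$, and we put
\[
\mu=m_1m_2,\qquad h=\frac{m_1m_2}{m_1+m_2}.
\]
A guessing function $G(\cdot|z)$ is a bijection from $\cX$ to $\{1,\dots,|\cX|\}$. An optimal one, $G^*(\cdot|z)$, sorts $\cX$ by decreasing posterior probability. Let $\cL$ be the set of passwords with positive posterior probability given $(Y,M_1,M_2)$. As in \cite{bhl14}, Bob's ambiguities in the guessing version and in the list version, and Eve's ambiguity, are
\begin{gather*}
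\Bobg=\E[G^*(X|Y,M_1,M_2)^\rho],\qquad \Bobl=\E[|\cL|^\rho],\\
\Eve=\min_{G_1,G_2}\E\bigl[G_1(X|Y,M_1)^\rho\wedge G_2(X|Y,M_2)^\rho\bigr].
\end{gather*}
For $b\ge1$, let $\Vg(b)$ be the supremum of $\Eve$ over the encoders with $\Bobg\le b$. Define $\Vl(b)$ in the same way using $\Bobl$.

We abbreviate $G^*(X|Y)$ to $G^*$, and we put $\Lambda=\E[(G^*)^\rho]$ and $P^*(t,y)=\Pb[G^*=t,Y=y]$. By \cite[Lemma~1]{bhl14}, every chance variable $Z$ with $k$ values satisfies
\begin{equation}\label{eq:si}
\E[G^*(X|Y,Z)^\rho]\ge\E\bigl[\lceil G^*(X|Y)/k\rceil^\rho\bigr],
\end{equation}
and some such $Z$ gives equality. The storage that Bob needs in the guessing version is therefore
\[
L(b)=\min\bigl\{k\in\mathbb N:\ \E[\lceil G^*/k\rceil^\rho]\le b\bigr\}.
\]
His constraint can be met exactly when $\mu\ge L(b)$, and $\log(\mu/L(b))$ is the number of spare bits.

\section{Main Results}

Let $\cQ$ be the set of nonnegative arrays $q(t,y)$, with $1\le t\le|\cX|$ and $y\in\cY$, that are nonincreasing in $t$ and satisfy
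\begin{equation}\label{eq:maj}
\sum_{i\le t}q(i,y)\ge\sum_{i\le t}P^*(i,y)\quad\text{for all }t,y,\text{ with equality at }t=|\cX|.
\end{equation}
For a positive integer $k$ and $b\ge1$ define
\begin{equation}\label{eq:lp}
\Phi_k(b)=\max\Bigl\{\sum_{t,y}q(t,y)\frac{t^p-(t-1)^p}{p}:\ q\in\cQ,\ \sum_{t,y}q(t,y)\lceil t/k\rceil^\rho\le b\Bigr\}.
\end{equation}
This is a linear program in $|\cX||\cY|$ variables. It is feasible, because it admits the array $q_0$ that puts all the mass of each $y$ on $t=1$. If $T$ is a real chance variable with density $\sum_yq(\lceil t\rceil,y)$ on $(0,|\cX|]$, then the objective is $\E[T^\rho]$ and the last constraint is $\E[\lceil T/k\rceil^\rho]\le b$.

\subsection{Finite Blocklength Results}

In the next theorem, $s$ bounds the number of hint pairs that Alice uses for any one password.

\begin{theorem}[Finite Blocklength Guessing Version]\label{th:main}
There is a constant $C_\rho$, depending only on $\rho$, for which the following holds for every $P$ and every $b\ge1$. Let $s\le m_1$ and $k$ be positive integers with $sk\le m_1m_2$ and
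\begin{equation}\label{eq:eps}
\epsilon\triangleq C_\rho\Bigl(\frac{L(b)+k}{sk}\Bigr)^{\rho/(1+\rho)}<1.
\end{equation}
Then some encoder has $\Bobg\le b$ and
\begin{equation}\label{eq:dir}
\Eve\ge(1-\epsilon)\Bigl(\frac{s}{m_1+m_2\lceil s/m_2\rceil}\Bigr)^{\rho}\,\Phi_k(b).
\end{equation}
Conversely, and with no condition on the sizes, every encoder with $\Bobg\le b$ satisfies
\begin{equation}\label{eq:conv}
\Eve^{1/\br}\le\Bigl(\Phi_{m_1}(b)^{-1/\rho}+\Phi_{m_2}(b)^{-1/\rho}\Bigr)^{-\rho/\br}+\lceil\rho\rceil.
\end{equation}
\end{theorem}

Neither error term involves $|\cX|$, and Bob's constraint is the same in both parts. For $\rho=1$ and $m_1=m_2=s=k=m$, the theorem reads
\[
\tfrac12(1-\epsilon)\,\Phi_m(b)\le\Vg(b)\le\tfrac12\Phi_m(b)+1 .
\]

\begin{corollary}[Hints of Equal Size]\label{co:equal}
Consider any sequence of sources, sizes $m_1=m_2=m$, and budgets $b\ge1$, with $L(b)\le m^2$ and $\Phi_m(b)\to\infty$. If $L(b)/m^2\to0$ or $b\to\infty$, then
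\[
\Vg(b)\sim2^{-\rho}\,\Phi_m(b).
\]
If $b\to\infty$, then moreover $\Phi_m(b)\sim\Lambda\wedge m^\rho b$.
\end{corollary}

\subsection{Asymptotic Results}

Now let $(X,Y)=(X^n,Y^n)$ be the first $n$ terms of a process with a finite alphabet. Recall the conditional R\'enyi entropy
\[
\Hr(X|Y)=\frac1\rho\log\sum_y\Bigl(\sum_xP(x,y)^{1/p}\Bigr)^{p}.
\]
We assume that $\Hr(X^n|Y^n)/n$ converges to a limit $\Hr$, and that $(\log m_i)/n\to R_i>0$ for $i=1,2$. If $R_1+R_2<\Hr$, then Bob's ambiguity is unbounded \cite{bhl14}. The case $R_2>\Hr$ is elementary and is treated in Section~\ref{sec:disc}. Between the two we use the condition that, for some $\pi\in[0,1]$,
\begin{equation}\label{eq:pi}
\lim_{n\to\infty}\Pb[G^*>am_2]=\pi\quad\text{for every }a>0.
\end{equation}

\begin{note}\label{no:pi}
For a stationary ergodic process with conditional Shannon entropy-rate $H$, condition \eqref{eq:pi} holds with $\pi=1$ if $R_2<H$ and with $\pi=0$ if $R_2>H$. For an IID process with $\sigma_0^2=\operatorname{Var}(\log P(X_1|Y_1))>0$ and $\log m_2=nH+z\sigma_0\sqrt n+o(\sqrt n)$, it holds with $\pi$ equal to the probability that a standard Gaussian exceeds $z$.
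\end{note}

Indeed, $G^*\le1/P(X|Y)$ and $\Pb[G^*\le t]\le\Pb[1/P(X|Y)<nt]+1/n$. The note thus follows from the Shannon--McMillan theorem and the central limit theorem.

For $c\ge1$ let
\begin{equation}\label{eq:phi}
\varphi(c)=\sup\Bigl\{\frac{\E[Z^\rho]}{1+\rho}:\ \E\Bigl[\frac{1^\rho+\dots+Z^\rho}{Z}\Bigr]\le c\Bigr\},
\end{equation}
where $Z$ ranges over the chance variables that take finitely many positive integer values. Put $F(a,b)=a\,\varphi(1+(b-1)/a)$ for $a>0$, and $F(0,b)=b-1$.

\begin{theorem}[Asymptotic Guessing Version]\label{th:guess}
Suppose that $R_2<\Hr<R_1+R_2$ and that \eqref{eq:pi} holds. For every fixed $b>1$,
\[
\Vg(b)\sim F(\pi,b)\Bigl(\frac{m_1m_2}{m_1+m_2}\Bigr)^{\rho}.
\]
If $\rho\ge1$, then $F(\pi,b)=b-1+\pi/(1+\rho)$.
\end{theorem}

\begin{theorem}[Asymptotic List Version]\label{th:list}
Under the same assumptions, and for every fixed $b>1$,
\[
\frac{\pi}{1+\rho}\le\liminf_{n\to\infty}\frac{\Vl(b)}{h^\rho}\le\limsup_{n\to\infty}\frac{\Vl(b)}{h^\rho}\le\frac{b-1+\pi}{1+\rho}.
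\]
The limit exists and equals the upper bound if $\pi=0$, if $m_1/m_2\to\infty$ (in particular if $R_1\ne R_2$), or if $b=1+\pi(\ell^\rho-1)$ for an integer $\ell\ge2$.
\end{theorem}

The two versions, which share the same exponent, thus have different constants in general. For $\pi=0$ the ratio of the constants is $1+\rho$.

\section{Pieces and Guesses}

We shall often use that nonnegative functions $A,B$ satisfy
\begin{equation}\label{eq:tri}
\E[(A+B)^\rho]^{1/\br}\le\E[A^\rho]^{1/\br}+\E[B^\rho]^{1/\br}
\end{equation}
under any finite measure. By the \emph{smoothed rank} of $X$ given $Z$ we mean $G^*(X|Z)$ minus an independent variable that is uniform on $[0,1)$.

The first lemma describes how Eve divides her work among the hints that she might be shown.

\begin{lemma}\label{le:share}
Let $Z_1,\dots,Z_D$ be finite-valued observations. Suppose that the smoothed rank $T_i$ of $X$ given $Z_i$ satisfies $\E[T_i^\rho]\le\Gamma_i$. Then there are guessing functions with
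\[
\E\Bigl[\min_iG_i(X|Z_i)^\rho\Bigr]^{1/\br}\le\Bigl(\sum_i\Gamma_i^{-1/\rho}\Bigr)^{-\rho/\br}+\lceil\rho\rceil .
\]
\end{lemma}

\begin{IEEEproof}
Let $j=\lceil\rho\rceil$, let $B$ be a binomial variable with positive mean, and put $z=\E[B^j]^{1/j}$. If $B'$ is binomial with one trial fewer, then
\[
z^j=\E[B]\,\E[(1+B')^{j-1}]\le\E[B](1+z)^{j-1}.
\]
Hence $\E[B]\ge z(1-\frac1{1+z})^{j-1}\ge z-(j-1)$, and
\begin{equation}\label{eq:bin}
\E[(1+B)^\rho]\le(1+z)^\rho\le(\E[B]+j)^\rho .
\end{equation}
This also holds when $B=0$.

Color the elements of $\cX$ independently, using color $i$ with probability $\lambda_i$ proportional to $\Gamma_i^{-1/\rho}$. Let $G_i$ begin with the elements of color $i$, in the order $G^*(\cdot|Z_i)$. Given $X$, the observations, and that $X$ has color $i$, we have $G_i(X|Z_i)=1+B$, where $B$ is binomial with mean $\lambda_i(G^*(X|Z_i)-1)\le\lambda_iT_i$. By \eqref{eq:bin}, some coloring gives a moment of at most $\sum_i\lambda_i\E[(\lambda_iT_i+j)^\rho]$. Now apply \eqref{eq:tri} and note that $\sum_i\lambda_i^{p}\Gamma_i=(\sum_i\Gamma_i^{-1/\rho})^{-\rho}$.
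\end{IEEEproof}

Alice will cut the probability of each password into pieces and attach a pair of hints to each piece. We treat the second task first.

\begin{lemma}\label{le:place}
Consider finitely many pieces, each of which has an owner $x\in\cX$ and a level. Suppose that no $x$ owns more than $s\le m_1$ pieces and that no level holds more than $m_1m_2$ pieces. Put $d=m_1+m_2\lceil s/m_2\rceil$. One can attach a hint pair $(i_1,i_2)$ to each piece so that:
\begin{enumerate}
\item pieces on the same level carry different pairs;
\item for all $G_1,G_2$ and $t\in\mathbb N$, at most $td$ pieces satisfy $G_1(x|i_1)\wedge G_2(x|i_2)\le t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By K\"onig's theorem, a bipartite multigraph whose degrees are at most $\Delta$ has a proper edge coloring with $\Delta$ colors. Divide each level into at most $m_2$ groups of at most $m_1$ pieces. View each piece as an edge from its owner to its group. A proper coloring with $m_1$ colors defines $i_1$. Each level then has at most $m_2$ pieces with a given $i_1$.

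Next divide the pieces of each owner into at most $\lceil s/m_2\rceil$ bundles of at most $m_2$ pieces. View each piece as an edge from its bundle to the pair (level, $i_1$). A proper coloring with $m_2$ colors defines $i_2$, and 1) holds.

Each pair $(x,i_1)$ occurs on at most one piece, and each pair $(x,i_2)$ on at most $\lceil s/m_2\rceil$ pieces. At most $tm_1$ pairs have $G_1(x|i_1)\le t$, and at most $tm_2$ have $G_2(x|i_2)\le t$. This gives 2).
\end{IEEEproof}

Let $U\in\{1,\dots,s\}$ be jointly distributed with $(X,Y)$, and let $K=G^*(X,U|Y)$ be the optimal rank of the pair $(X,U)$. For each $y$, regard $(x,j)$ as a piece owned by $x$ on level $\lceil G^*(x,j|y)/\mu\rceil$, and apply Lemma~\ref{le:place}. Alice draws $U$ and stores the pair attached to $(X,U)$. Bob tries the owners of the pieces that carry this pair, in order of level. Eve succeeds within $t$ guesses with probability at most $\Pb[K\le td]$. Hence this encoder has
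\begin{equation}\label{eq:enc}
\Bobg\le\E[\lceil K/\mu\rceil^\rho],\qquad \Eve\ge d^{-\rho}\,\E[K^\rho].
\end{equation}

To choose $U$ we express guessing moments through level sets. The \emph{profile} of a PMF $w(x,z)$ is
\[
N_w(u,z)=|\{x:w(x,z)>u\}|,\qquad u>0.
\]
An integral sign without limits means integration over $u$ and summation over $z$, and $\|\cdot\|$ is the corresponding $L^p$ norm. Put $\psi(v)=\int_0^v(\lceil t\rceil^\rho-1)\,dt$. This function is convex and nondecreasing, it vanishes on $[0,1]$, and
\begin{equation}\label{eq:psi}
\psi(v)\le2^\rho v^p\quad(v\ge0),\qquad \psi(v)\ge(1-2^{-\rho})(v/2)^p\quad(v\ge2).
\end{equation}
The second bound follows by integrating over $(v/2,v]$ only.

\begin{fact}\label{fa:layer}
If $G$ and $T$ are the optimal rank and the smoothed rank under $w$, then for all $k\in\mathbb N$
\[
\E[T^\rho]=\frac{\|N_w\|^p}{p},\qquad \E[\lceil G/k\rceil^\rho]=1+k\int\psi(N_w/k).
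\]
\end{fact}

\begin{IEEEproof}
The joint density of $(T,Z)$ at $(t,z)$ exceeds $u$ exactly when $0<t\le N_w(u,z)$. Apply Fubini's theorem, and note that $\lceil G/k\rceil=\lceil T/k\rceil$.
\end{IEEEproof}

We also need two classical results \cite{hlp}. The first is that if a vector $q$ majorizes a vector $q'$, then $q'=Aq$ for some doubly stochastic matrix $A$. The second is Hardy's inequality: the average $(\cH g)(u,z)=u^{-1}\int_0^ug(v,z)\,dv$ of a function $g\ge0$ satisfies $\|\cH g\|\le(p/\rho)\|g\|$.

\begin{lemma}\label{le:split}
For a suitable $C_\rho$, whenever $b\ge1$ and $s,k\in\mathbb N$ satisfy \eqref{eq:eps}, there is a $U\in\{1,\dots,s\}$ for which
\[
\E[\lceil K/(sk)\rceil^\rho]\le b,\qquad \E[K^\rho]\ge(1-\epsilon)s^\rho\,\Phi_k(b).
\]
\end{lemma}

\begin{IEEEproof}
Write $\Phi=\Phi_k(b)$, $c=\lceil L(b)/k\rceil$, and $\theta=c/s\le(L(b)+k)/(sk)$. Let $\xi=C_0\theta^{\rho/p}$, where $C_0\ge4$ is fixed in Step~2. All the constants $C_i$ depend only on $\rho$. We take $C_\rho\ge C_0$, so that $4\theta\le\xi<1$. Put $\sigma=(1-\xi)s$.

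Mix a maximizer of \eqref{eq:lp} with $q_0$, using the weights $1-\xi$ and $\xi$. By Fact~\ref{fa:layer}, the resulting $q\in\cQ$ satisfies
\begin{equation}\label{eq:q}
\|N_q\|^p\ge p(1-\xi)\Phi,\qquad k\int\psi(N_q/k)\le(1-\xi)(b-1).
\end{equation}

\textbf{Step 1 (the pieces):} By \eqref{eq:maj} there are doubly stochastic matrices $A_y$ with $P(x,y)=\sum_tA_y(x,t)q(t,y)$. Let $f_{x,y}$ be the step function on $(0,s]$ that takes the values $q(t,y)/\sigma$, $t=1,2,\dots$, on consecutive intervals of lengths $\sigma A_y(x,t)$, and is zero beyond $\sigma$. It is nonincreasing and its integral is $P(x,y)$. We can therefore define the PMF of $(X,U,Y)$ by
\[
w(x,j,y)=\int_{j-1}^jf_{x,y}(v)\,dv,\qquad j=1,\dots,s.
\]
Fix $u$ and $y$, and let $a_x$ be the length of $\{f_{x,y}>u\}$. The columns of $A_y$ sum to one, so $\sum_xa_x=\sigma N_q(\sigma u,y)$. By monotonicity, the number of $j$ with $w(x,j,y)>u$ lies between $\lfloor a_x\rfloor$ and $\lceil a_x\rceil$. Both this number and $a_x$ also lie in $[0,P(x,y)/u]$. Summing over $x$ gives
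\begin{equation}\label{eq:round}
\bigl|N_w(u,y)-\sigma N_q(\sigma u,y)\bigr|\le e(u,y)\triangleq\sum_x\Bigl(1\wedge\frac{P(x,y)}u\Bigr)=(\cH N_P)(u,y).
\end{equation}

\textbf{Step 2 (Bob):} By \eqref{eq:round},
\[
\frac{N_w(u,y)}{sk}\le(1-\xi)\frac{N_q(\sigma u,y)}k+\xi\,\frac{e(u,y)}{\xi sk}.
\]
Use the convexity of $\psi$, substitute for $\sigma u$ in the first term, and apply \eqref{eq:q}. This gives
\begin{equation}\label{eq:bob}
\E[\lceil K/(sk)\rceil^\rho]-1\le(1-\xi)(b-1)+\xi\,sk\int\psi\Bigl(\frac e{\xi sk}\Bigr).
\end{equation}
Let $g$ equal $N_P$ where $N_P>2ck$, and zero elsewhere. Since $ck\ge L(b)$, Fact~\ref{fa:layer} gives $ck\int\psi(N_P/(ck))\le b-1$. So by \eqref{eq:psi},
\[
\|g\|^p\le C_1(ck)^\rho(b-1).
\]
Moreover $e\le2ck+\cH g\le\xi sk/2+\cH g$. The integrand in \eqref{eq:bob} vanishes unless $e>\xi sk$, and in that case $e\le2\cH g$. By \eqref{eq:psi} and Hardy's inequality,
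\[
sk\int\psi\Bigl(\frac e{\xi sk}\Bigr)\le\frac{2^{\rho+p}\,sk}{(\xi sk)^p}\,\|\cH g\|^p\le C_2\,\theta^\rho\xi^{-p}(b-1)=C_2C_0^{-p}(b-1),
\]
where $C_2$ does not depend on $C_0$. With $C_0=\max\{4,C_2^{1/p}\}$, the right-hand side of \eqref{eq:bob} is at most $b-1$.

\textbf{Step 3 (Eve):} The joint PMF of $(\lceil G^*/c\rceil,Y)$ lies in $\cQ$. It is feasible in \eqref{eq:lp}, because $\lceil\lceil G^*/c\rceil/k\rceil=\lceil G^*/(ck)\rceil$. Since $t^p-(t-1)^p\ge t^\rho$, it follows that $\Lambda\le pc^\rho\Phi$. Hardy's inequality and $\|N_P\|^p\le p\Lambda$ now give
\[
\|e\|\le C_3\,\theta^{\rho/p}(ps^\rho\Phi)^{1/p}.
\]
By \eqref{eq:q}, the function $\sigma N_q(\sigma u,y)$ has norm $\sigma^{\rho/p}\|N_q\|\ge(1-\xi)(ps^\rho\Phi)^{1/p}$. Hence \eqref{eq:round} implies
\[
\|N_w\|\ge\bigl(1-(C_0+C_3)\theta^{\rho/p}\bigr)(ps^\rho\Phi)^{1/p}.
\]
Take $C_\rho=p(C_0+C_3)$. The claim follows from $\E[K^\rho]\ge\|N_w\|^p/p$ and Bernoulli's inequality.
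\end{IEEEproof}

\section{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The direct part follows from Lemma~\ref{le:split} and \eqref{eq:enc}, since $sk\le\mu$.

For the converse, let $q(t,y)=\Pb[G^*(X|Y,M_1)=t,Y=y]$. This array is nonincreasing in $t$, being a sum of sorted arrays. It satisfies \eqref{eq:maj}, because the $t$ likeliest passwords given $(Y,M_1)$ are together at least as likely as any $t$ passwords chosen from $Y$ alone. By \eqref{eq:si}, with $(Y,M_1)$ in place of $Y$ and with $Z=M_2$, it is feasible in \eqref{eq:lp} for $k=m_2$. So the smoothed rank of $X$ given $(Y,M_1)$ has $\rho$-th moment at most $\Phi_{m_2}(b)$. Likewise, the one given $(Y,M_2)$ has $\rho$-th moment at most $\Phi_{m_1}(b)$. Lemma~\ref{le:share} gives \eqref{eq:conv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:equal}]
By \eqref{eq:conv}, $\Vg(b)\le(1+o(1))2^{-\rho}\Phi_m(b)$. If $L(b)/m^2\to0$, then $m\to\infty$, and \eqref{eq:dir} with $s=k=m$ matches this bound.

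Suppose that $b\to\infty$. The constraints of \eqref{eq:lp} imply $\Phi_m(b)\le\Lambda\wedge m^\rho b$. It thus suffices to achieve $(1-o(1))2^{-\rho}(\Lambda\wedge m^\rho b)$. Independently of $(X,Y)$, let $U$ be uniform on $\{1,\dots,m\}$ with probability $\tau$, and equal to $1$ otherwise. The quantity $\E[\lceil K/m^2\rceil^\rho]$ is continuous in $\tau$, and at $\tau=0$ it is at most $b$.

If it is at most $b$ at $\tau=1$, then \eqref{eq:enc} gives $\Eve\ge2^{-\rho}\E[(G^*-1)^\rho]$, which is $(1-o(1))2^{-\rho}\Lambda$ by \eqref{eq:tri}. Otherwise it equals $b$ at some $\tau$. There \eqref{eq:tri} gives $\E[K^\rho]\ge(1-o(1))m^{2\rho}b$, and \eqref{eq:enc} gives $\Eve\ge(1-o(1))2^{-\rho}m^\rho b$.
\end{IEEEproof}

In the next two proofs $\cX$ denotes the set of $n$-tuples. Arikan's bounds \cite[Theorem~1 and Proposition~4]{arikan} state that
\[
(1+\ln|\cX|)^{-\rho}\,2^{\rho\Hr(X|Y)}\le\Lambda\le2^{\rho\Hr(X|Y)}.
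\]
The assumption on the rates therefore implies that
\begin{equation}\label{eq:gap}
\Lambda/m_2^\rho\to\infty\quad\text{and}\quad\Lambda/\mu^\rho\to0,\quad\text{both exponentially fast.}
\end{equation}
Also $h\ge m_2/2\to\infty$, so the additive term in Lemma~\ref{le:share} will be negligible.

\begin{IEEEproof}[Proof of Theorem~\ref{th:guess}]
\textbf{Step 1 (the function $\varphi$):} For real $z>0$ put $\beta(z)=z^{-1}\int_0^z\lceil v\rceil^\rho dv$ and $\gamma(z)=z^\rho/p$. Then \eqref{eq:phi} is the supremum of $\E[\gamma(Z)]$ subject to $\E[\beta(Z)]\le c$.

Allowing $Z$ finitely many positive real values does not change this supremum. A value below $1$ can be raised to $1$. On each interval $[\ell,\ell+1]$ with $\ell\in\mathbb N$, the function $\beta$ is affine in $1/z$ and $\gamma$ is convex in $1/z$. A value in that interval can thus be replaced by a mixture of the endpoints with the same mean of $1/z$.

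The function $\varphi$ is concave and nondecreasing, and
\begin{equation}\label{eq:phib}
c-\rho/p\le\varphi(c)\le c.
\end{equation}
The upper bound holds because $\gamma\le\beta$. For the lower bound, take $Z=\ell$ with probability $(c-1)/(\beta(\ell)-1)$ and $Z=1$ otherwise, and let $\ell\to\infty$. Concavity and \eqref{eq:phib} show that $F(a,b)$ is continuous and nondecreasing in $a\ge0$.

The difference $\beta(\ell)-\gamma(\ell)$ is the average of $\int_{j-1}^j(j^\rho-v^\rho)\,dv$ over $j\le\ell$. For $\rho\ge1$ these integrals are nondecreasing in $j$, and the first equals $\rho/p$. In that case $\varphi(c)=c-\rho/p$, which gives the stated form of $F$.

\textbf{Step 2 (converse):} Let $k\ge m_2$, and let $T$ correspond to a feasible array in \eqref{eq:lp}. Its density is a nonincreasing step function. We may thus take $T$ to be uniform on $(0,S]$ given some finite-valued $S$. Fix $\xi\in(0,1)$ and put $a=\Pb[S>\xi k]$. By \eqref{eq:maj},
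\[
(1-\xi)a\le\Pb[T>\xi^2k]\le\Pb[G^*>\xi^2m_2]=\pi+o(1).
\]
We have $\E[\beta(S/k)]\le b$ and $\beta\ge1$. So if $a>0$, the mean of $\beta(S/k)$ given $S>\xi k$ is at most $1+(b-1)/a$. Hence
\[
k^{-\rho}\E[T^\rho]=\E[\gamma(S/k)]\le\xi^\rho+F(a,b).
\]
Letting $n\to\infty$ and then $\xi\to0$ gives $\Phi_k(b)\le(F(\pi,b)+o(1))k^\rho$. Inserting this in \eqref{eq:conv}, for $k=m_1$ and $k=m_2$, yields $\Vg(b)\le(F(\pi,b)+o(1))h^\rho$.

\textbf{Step 3 (direct part):} Fix $\kappa\in\mathbb N$ and let $k=\kappa m_2$. We claim that
\begin{equation}\label{eq:low}
\Phi_k(b)\ge(F(\pi,b)-o(1))k^\rho.
\end{equation}
If $\pi=0$, use $\tau P^*+(1-\tau)q_0$ with $\tau=(b-1)/(\E[\lceil G^*/k\rceil^\rho]-1)$. By \eqref{eq:tri} and \eqref{eq:gap}, $\tau\sim(b-1)k^\rho/\Lambda\to0$. So the array is eventually feasible, and its value is at least $\tau\E[(G^*-1)^\rho]\sim(b-1)k^\rho$.

If $\pi>0$, define for a fixed $\ell\in\mathbb N$
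\[
q_\ell(t,y)=P^*(t,y)+\frac{\Pb[G^*>\ell k,Y=y]}{\ell k}\quad(t\le\ell k),
\]
and $q_\ell(t,y)=0$ for $t>\ell k$. For large $n$ we have $\ell k<|\cX|$ and $q_\ell\in\cQ$. By \eqref{eq:pi}, $\Pb[k<G^*\le\ell k]\to0$. The sum constrained in \eqref{eq:lp} therefore tends to $1+\pi(\beta(\ell)-1)$, and the objective is at least $(\pi\gamma(\ell)-o(1))k^\rho$. Now mix these arrays according to the law of any $Z$ as in \eqref{eq:phi} with $\E[\beta(Z)]<1+(b-1)/\pi$. The mixture is eventually feasible, and \eqref{eq:low} follows from the continuity of $\varphi$ on $(1,\infty)$.

Take $s=\lfloor m_1/\kappa\rfloor$, so that $s\to\infty$, $sk\le\mu$, and $sk\sim\mu$. Since $\lceil v\rceil^\rho\le1+(2v)^\rho$, we have $L(b)\le\lceil2(\Lambda/(b-1))^{1/\rho}\rceil=o(\mu)$. Thus $\epsilon\to0$ in \eqref{eq:eps}. The denominator in \eqref{eq:dir} is at most $(1+1/\kappa)(m_1+m_2)$, so
\[
\Vg(b)\ge(F(\pi,b)-o(1))(1+1/\kappa)^{-\rho}h^\rho.
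\]
Let $\kappa\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:list}]
\textbf{Step 1 (converse):} Suppose that $\Bobl\le b$. Let $Z$ consist of $Y$ and one hint, and let $k\ge m_2$ be the size of the other hint. Given $Z=z$, Bob can form at most $k$ lists. For each $x$ that is possible given $z$, let $\ell_z(x)$ be the size of the shortest of these lists that contains $x$. Then $\sum_x1/\ell_z(x)\le k$. By H\"older's inequality, every set $\mathcal S$ of such $x$ satisfies
\begin{equation}\label{eq:holder}
|\mathcal S|^p\le k^\rho\sum_{x\in\mathcal S}\ell_z(x)^\rho.
\end{equation}
Fix $\xi>0$. Write the profile of the PMF of $(X,Z)$ as $N'+N''$, where $N'$ counts only those $x$ with $G^*(x|y)\le\xi m_2$. Since $N'\le\xi k$ and $\int N'\le1$, we have $\|N'\|^p\le(\xi k)^\rho$. Applying \eqref{eq:holder} to the sets counted by $N''$ and integrating gives
\[
\|N''\|^p\le k^\rho\,\E\bigl[|\cL|^\rho\,\mathbf 1\{G^*>\xi m_2\}\bigr]\le k^\rho\bigl(b-\Pb[G^*\le\xi m_2]\bigr).
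\]
Use the triangle inequality and Fact~\ref{fa:layer}, and let $n\to\infty$ and then $\xi\to0$. Uniformly over the encoders, the smoothed rank of $X$ given $Z$ has $\rho$-th moment at most $k^\rho(b-1+\pi+o(1))/p$. Lemma~\ref{le:share} gives the upper bound.

\textbf{Step 2 (a family of encoders):} By \cite[Theorem~VI.1]{bl}, for every integer $J>\log|\cX|+2$ there is a deterministic description of $X$ given $Y$ that takes $J$ values and whose list-size has $\rho$-th moment below
\[
1+2^{\rho(\Hr(X|Y)-\log(J-\log|\cX|-2)+2)}.
\]
We reserve $\lceil m_1/n\rceil$ values of $M_1$ for such a description, with $J=\lceil m_1/n\rceil m_2$. Its moment is $1+o(1)$. Let $\mu'=\mu-J\sim\mu$ be the number of remaining hint pairs.

Let $s=o(m_1)$ be a positive integer. Choose masses $\omega_y\ge0$ and integers $0\le j(x,y)\le s$ with $j(x,y)\omega_y\le P(x,y)$. Cut $j(x,y)$ pieces of mass $\omega_y$ out of $P(x,y)$, and put $r_y=\sum_xj(x,y)$. For each $y$, arrange the pieces on $\lceil r_y/\mu'\rceil$ levels and attach unreserved pairs to them by Lemma~\ref{le:place}, whose proof does not use $m_1\ge m_2$. On the leftover mass Alice stores the reserved description, whose lists can only shrink. By the two parts of that lemma,
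\begin{align}
\Bobl&\le1+\sum_y\omega_yr_y\bigl(\lceil r_y/\mu'\rceil^\rho-1\bigr)+o(1),\label{eq:lb}\\
\Eve&\ge\sum_y\omega_y\sum_{i=1}^{r_y}\Bigl(\frac i{m_1+m_2+s}\Bigr)^{\rho}\ge(1-o(1))\frac{h^\rho}p\sum_y\omega_yr_y\Bigl(\frac{r_y}{\mu'}\Bigr)^{\rho}.\label{eq:le}
\end{align}

\textbf{Step 3 ($\pi=0$):} Let $t_y$ maximize $P^*(t,y)t^p$ over $t$. Then $\Lambda\le(1+\ln|\cX|)\sum_yP^*(t_y,y)t_y^p$. Take $s=\lceil m_1/n\rceil$. Give $s$ pieces to each of the $t_y$ likeliest passwords and none to the others, so that $r_y=st_y$. By \eqref{eq:gap},
\[
W\triangleq\sum_yP^*(t_y,y)\,t_y\Bigl(\frac{r_y}{\mu'}\Bigr)^{\rho}\ge\frac{\Lambda}{(1+\ln|\cX|)(nm_2)^\rho}\to\infty.
\]
Fix $b'\in(1,b)$ and take $\omega_y=(b'-1)P^*(t_y,y)/(sW)$, which is admissible for large $n$. Since $\sum_yP^*(t_y,y)t_y\le1$, \eqref{eq:tri} and \eqref{eq:lb} give $\Bobl\le b'+o(1)$. By \eqref{eq:le}, $\Eve\ge(b'-1-o(1))h^\rho/p$. Let $b'\uparrow b$.

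\textbf{Step 4 ($\pi>0$):} Fix $\ell\in\mathbb N$. By \eqref{eq:pi} we can choose $t_n$ with $t_n/m_2\to\infty$ and $\Pb[G^*>t_n]\to\pi$. Put $\zeta=(m_2/t_n)^{1/2}$. For each $y$ with $\Pb[G^*>t_n|Y=y]\ge\zeta$, set
\[
\omega_y=\frac{\Pb[G^*>t_n,Y=y]}{\ell\mu'},\qquad j(x,y)=\Bigl\lfloor\frac{P(x,y)}{\omega_y}\Bigr\rfloor\quad\text{if }G^*(x|y)>t_n.
\]
All other $\omega_y$ and $j(x,y)$ are zero. A password of rank above $t_n$ has $P(x|y)\le1/t_n$, so $j(x,y)\le\ell m_1\zeta=o(m_1)$. Also $r_y\le\ell\mu'$ and $\sum_y\omega_y\ell\mu'\to\pi$.

By treating ranks up to $\mu/n$ and above $\mu/n$ separately, we see that the mass lost in rounding down is at most
\[
\frac\mu n\sum_y\omega_y+\Pb[G^*>\mu/n]\le\frac{\mu}{n\mu'}+\frac{n^\rho\Lambda}{\mu^\rho}\to0.
\]
So $\sum_y\omega_yr_y\to\pi$. Under the normalized weights $\omega_y$, the ratio $r_y/(\ell\mu')\le1$ thus has mean tending to one. The last sum in \eqref{eq:le} therefore tends to $\pi\ell^\rho$. Now multiply all the $\omega_y$ by a fixed $\tau\in(0,1]$ and keep the $j(x,y)$. This gives
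\begin{equation}\label{eq:ell}
\Bobl\le1+\tau\pi(\ell^\rho-1)+o(1),\qquad \Eve\ge(\tau\pi\ell^\rho-o(1))h^\rho/p.
\end{equation}
The choice $\ell=\tau=1$ proves the lower bound $\pi/p$. Letting $\tau\uparrow1$ settles the case $b=1+\pi(\ell^\rho-1)$.

Finally, suppose that $m_1/m_2\to\infty$. Take two disjoint sets of $\lfloor m_1/2\rfloor$ values of $M_1$. Restricting $M_1$ to either set preserves our assumptions, and it preserves $h\sim m_2$. Build the encoder of \eqref{eq:ell}, with $\tau=1$, for $\ell$ levels on the first set and for one level on the second. Alice uses the first with probability $\lambda$, independently of $(X,Y)$.

Since $M_1$ reveals her choice, Bob's ambiguity is the weighted average of his two ambiguities. Eve's is at least the weighted average of hers. Given $b'\in(1,b)$, choose $\ell$ and $\lambda\le1$ with $\lambda\pi(\ell^\rho-1)=b'-1$. Then $\Bobl\le b'+o(1)$ and $\Eve\ge(b'-1+\pi-o(1))h^\rho/p$. Let $b'\uparrow b$.
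\end{IEEEproof}

\section{Discussion}\label{sec:disc}

If $R_2>\Hr$ and $b>1$ is fixed, then $\Vg(b)=\Vl(b)=\E[\lceil G^*/2\rceil^\rho]$ for all large $n$. Eve can always attain this value by giving the odd ranks to $G_1$ and the even ranks to $G_2$. For the other direction, Alice can use the one-time pad of \cite{bhl14} on an $m_2$-valued description from \cite{bl}, so that Bob's ambiguity tends to one. Each password then has $m_2$ equally likely hint pairs, which differ in both coordinates. For each $y$, Eve finds at most $2m_2t$ of these pieces within $t$ guesses. She therefore succeeds with probability at most $\Pb[G^*\le2t]$.

Corollary~\ref{co:equal} can fail if there is no spare storage and $b$ is bounded. Let $Y$ be constant, $b=1$, and $|\cX|=m^2$. Give $m$ heavy passwords the probability $(1-m^{-2\rho})/m$ each, and spread the rest of the mass evenly. The uniform array on $\{1,\dots,m\}$ is feasible, so $\Phi_m(1)\ge m^\rho/p$. But Bob's constraint forces every password to occupy exactly one cell of the $m\times m$ array of hint pairs. Fewer than $\sqrt m$ rows contain more than $\sqrt m$ heavy passwords. Eve covers these rows using the column hint, and the remaining heavy passwords using the row hint. Hence $\Eve\le m^{\rho/2}+1$.

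We have not determined the leading constant when both $b$ and the number of spare bits stay bounded. For unequal sizes we do not claim that the bounds of Theorem~\ref{th:main} meet for every source. In the list version, Theorem~\ref{th:list} leaves a gap when the sizes are comparable, $\pi>0$, and $b$ is not of the stated form.

\section{Extensions}

In \cite[Section~7]{bhl19} Alice stores $\delta$ hints of a common size $m$. Bob is shown the $\nu$ hints that are worst for him, and Eve the $\eta$ hints that are best for her. Their ambiguities are
\[
\min_{\{G_\cB\}}\E\Bigl[\max_{|\cB|=\nu}G_\cB(X|Y,M_\cB)^\rho\Bigr]\quad\text{and}\quad\min_{\{G_\cE\}}\E\Bigl[\min_{|\cE|=\eta}G_\cE(X|Y,M_\cE)^\rho\Bigr].
\]
Let $V_{\delta,\nu,\eta}(b)$ be the supremum of the second when the first is at most $b$. The same linear program gives its leading term.

\begin{theorem}\label{th:many}
Fix $1\le\eta<\nu\le\delta$. Consider any sequence of sources, prime powers $m$, and budgets $b\ge1$, and put $k=m^{\nu-\eta}$. If $L(b)/m^\nu\to0$ and $\Phi_k(b)\to\infty$, then
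\[
V_{\delta,\nu,\eta}(b)\sim\binom\delta\eta^{-\rho}\Phi_k(b).
\]
\end{theorem}

In place of K\"onig's theorem we use the following result of Delcourt and Postle, which is \cite[Theorem~1.16]{dp} with no forbidden configurations.

\begin{fact}\label{fa:dp}
For every $r\ge2$ and $\beta_0\in(0,1)$ there is an $\alpha>0$ such that the following holds for all sufficiently large $\Delta$. Let a hypergraph have edges of size at most $r$, each containing exactly one vertex of a set $\mathcal A$. Suppose that the vertices in $\mathcal A$ have degree at least $(1+\Delta^{-\alpha})\Delta$, that all other vertices have degree at most $\Delta$, and that any two vertices share at most $\Delta^{1-\beta_0}$ edges. Then some matching covers $\mathcal A$.
\end{fact}

\begin{IEEEproof}[Proof of Theorem~\ref{th:many}]
Let $D=\binom\delta\eta$. Each $\eta$-set $\cE$ lies in a $\nu$-set $\cB$, and $M_{\cB\setminus\cE}$ takes $k$ values. As in the proof of Theorem~\ref{th:main}, the smoothed rank of $X$ given $(Y,M_\cE)$ has $\rho$-th moment at most $\Phi_k(b)$. Lemma~\ref{le:share} gives the converse.

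For the direct part note that $m\to\infty$. Fix $\xi\in(0,1)$ and apply Lemma~\ref{le:split} with $s=\lfloor(1-\xi)m^\eta\rfloor$, for which $\epsilon\to0$. For each $y$, put the piece $(x,j)$ on level $\lceil G^*(x,j|y)/(sk)\rceil$. Take a Reed--Solomon code of length $\delta$ and dimension $\nu$ over the field with $m$ elements. For every piece and every codeword $c$, form an edge that consists of the piece, the pair (its level, $c$), and the $D$ triples $(x,\cE,c_\cE)$, where $x$ is its owner.

Each piece has degree $m^\nu$, and every other vertex has degree at most $\Delta=sk\le(1-\xi)m^\nu$. A piece shares at most $k$ edges with any other vertex. A pair and a triple share at most $s$ edges. Two triples in a common edge fix at least $\eta+1$ coordinates of $c$, so they share at most $sm^{\nu-\eta-1}$ edges. All these numbers are at most $m^{\nu-1}$. For large $m$, Fact~\ref{fa:dp} thus applies with $r=D+2$ and $\beta_0=1/(2\nu)$, and it assigns a codeword to each piece.

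Alice stores the codeword of $(X,U)$. Any $\nu$ hints determine it, and it is used at most once on each level. So Bob's ambiguity is at most $\E[\lceil K/(sk)\rceil^\rho]\le b$. Each triple is used at most once, so for each $y$ Eve finds at most $tDm^\eta$ pieces within $t$ guesses. Her ambiguity is therefore at least
\[
(Dm^\eta)^{-\rho}\,\E[K^\rho]\ge(1-o(1))(1-\xi)^\rho D^{-\rho}\,\Phi_k(b).
\]
Let $\xi\to0$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{bhl14} A.~Bracher, E.~Hof, and A.~Lapidoth, ``Distributed storage for data security,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2014; arXiv:1405.4981.

\bibitem{arikan} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{ma} N.~Merhav and E.~Arikan, ``The Shannon cipher system with a guessing wiretapper,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

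\bibitem{bl} C.~Bunte and A.~Lapidoth, ``Encoding tasks and R\'enyi entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{bhl19} A.~Bracher, E.~Hof, and A.~Lapidoth, ``Guessing attacks on distributed-storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1701.01981.

\bibitem{km} M.~H.~R.~Khouzani and P.~Malacaria, ``Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints,'' arXiv:1811.09652.

\bibitem{st} D.~B.~Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Programming}, vol.~62, 1993.

\bibitem{hilton} A.~J.~W.~Hilton, ``The reconstruction of Latin squares with applications to school timetabling and to experimental design,'' \emph{Math. Programming Study}, vol.~13, 1980.

\bibitem{skutella} M.~Skutella, ``Convex quadratic and semidefinite programming relaxations in scheduling,'' \emph{J. ACM}, vol.~48, 2001.

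\bibitem{boztas} S.~Bozta\c{s}, ``Comments on `An inequality on guessing and its application to sequential decoding','' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{sv} I.~Sason and S.~Verd\'u, ``Improved bounds on lossless source coding and guessing moments via R\'enyi measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1801.01265.

\bibitem{hlp} G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{dp} M.~Delcourt and L.~Postle, ``Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings,'' arXiv:2204.08981, version of August 2026.

\end{thebibliography}

\end{document}
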